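# Adaptive k-center in sliding windows: a simpler algorithm and proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Pellizzoni, Pietracaprina and Pucci on k-center clustering in sliding windows. For every fixed $\epsilon\in(0,1]$, a deterministic algorithm maintains a $(2+\epsilon)$-approximation for the last $N$ points of a metric stream in $O(k(1+\log\alpha_W)(c/\epsilon)^{D_W})$ words of memory. Here $c$ is a constant, and $\alpha_W$ and $D_W$ are the aspect ratio and the doubling dimension of the current window, neither of which is known to the algorithm. With unit-cost distance evaluations, the worst-case update time is linear in this memory bound. The proof uses a different algorithm, which builds greedy nets on blocks of the stream while none of their points can expire. It retains the original constant in the base of the exponential, removes an additive term from both the update and the query time, and also yields the companion result on diameter estimation.

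**Keywords** K-center · Sliding window model · Coreset · Doubling dimension · Greedy nets

## 1 Introduction

When only recent data matter, a stream is naturally studied through its *sliding window* $W$, the set of its last $N$ points [3]. The k-center problem asks for $k$ points of $W$ that minimize the largest distance from a point of $W$ to the nearest chosen one. Offline, a greedy algorithm gives a 2-approximation [6]. The task is harder when $W$ does not fit in memory, because a stored point can expire before the points that it stands for.

Pellizzoni, Pietracaprina and Pucci [8, Theorem 5] state that the offline ratio can almost be matched, with resources governed by the geometry of the current window alone. For fixed $\beta>0$ and $0<\epsilon\le4(1+\beta)$, let $\Lambda=\log\alpha_W/\log(1+\beta)$ and $Q=(32(1+\beta)/\epsilon)^{D_W}$. Their theorem gives a $(2+\epsilon)$-approximation with

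- memory $M=O(k\Lambda Q)$,
- update time $O(M+k^2)$,
- query time $O(k^2(\log\Lambda+Q))$,

without knowledge of $\alpha_W$ or $D_W$. (As usual, logarithmic factors in such bounds are taken to be at least 1.) This paper gives a simpler proof of that theorem.

### 1.1 Related work

Cohen-Addad et al. [2] obtained a $(6+\epsilon)$-approximation in general metrics of known aspect ratio. They introduced the device of representing a cluster by its newest point, which becomes an *orphan* when the cluster's center is dropped. The algorithm of [8] couples a coarse and a fine copy of their structure, and adjusts its range of radius guesses online. We keep the newest representatives, the two scales and the moving range.

De Berg et al. [4] maintain an accurate coreset in doubling spaces, even with outliers, using small balls and a timestamp that records how long a guess remains too small. Their algorithm needs bounds on the distances in advance. Its memory depends on the dimension of the ambient space, and its update time is cubic in the size of the sketch for each guess.

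Giliberti et al. [5] recently gave algorithms for general metrics with ratio $4+\epsilon$ in space independent of $N$, and with ratio $2+\epsilon$ in space growing as $\sqrt N$. Their main tool, a greedy scan from the newest point to the oldest, is applied in the second algorithm to blocks of the stream. We use this tool too.

Two further ideas are borrowed. Cutting the stream into maximal phases for each guess, and keeping the last two, is the approach of Borassi et al. [1] to k-median and k-means. Spreading a backward pass over later arrivals is familiar from sliding-window aggregation [9].

### 1.2 Our contribution

We prove the following, for the parameters above and with unit-cost distance evaluations.

- A $(2+\epsilon)$-approximation for k-center can be maintained with memory $M=O(k\Lambda Q)$, worst-case update time $O(M)$ and query time $O(k^2Q)$, obliviously to $\alpha_W$ and $D_W$ (Theorem 1).
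- The same algorithm gives the diameter estimates of [8, Theorem 6], with the constant 64 in the base replaced by 32 (Theorem 2).

The proof in [8] verifies invariants for six interacting sets at five checkpoints of each update, counts orphans at both scales, and runs a separate process to track the diameter. These steps are needed because nets are modified while their points expire. We build nets on blocks of half a window, so each net is finished before any of its points expires. The analysis then consists of three short lemmas: one triangle inequality argument, one packing argument, and the observation that all extreme guesses behave alike. No result of [8] is used.

The new algorithm also closes a gap. On some streams the algorithm of [8] exceeds its stated memory bound, because of the dimension of earlier windows (see the remark in Sect. 3.3).

### 1.3 Organization of the paper

Section 2 fixes the notation and proves two standard facts. Section 3 presents the k-center algorithm, its analysis and its oblivious implementation. Section 4 derives the result on the diameter, and Sect. 5 concludes.

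## 2 Preliminaries

The point $p_t$ arrives at time $t$. Points are identified by their arrival times, so two of them may be at distance zero. Let $1\le k<N$. At time $t$ we write $s=t-N+1$, and the window is $W=\{p_i:\max\{1,s\}\le i\le t\}$. A point or a number occupies one word. Evaluating a distance, performing an arithmetic operation and rounding a logarithm take constant time.

Let $\mathrm{dist}(p,C)=\min_{q\in C}\mathrm{dist}(p,q)$, with $\mathrm{dist}(p,\emptyset)=\infty$, and let $r_C(X)=\max_{p\in X}\mathrm{dist}(p,C)$. The optimum $\mathrm{OPT}_{k,W}$ is the minimum of $r_C(W)$ over all $C\subseteq W$ with $|C|\le k$. (If exactly $k$ centers are required, a solution can be padded from the last $k$ points.)

We denote the diameter of $W$ by $\Delta_W$. The *aspect ratio* $\alpha_W$ is $\Delta_W$ divided by the smallest positive distance in $W$, or 1 if there is none. The *doubling dimension* $D_W$ is the least $D$ such that every ball of $W$ is covered by at most $2^D$ balls of half its radius. All balls are closed and centered in $W$.

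The *separation* of a set is its smallest pairwise distance. Let $\sigma_W$ be the largest separation of $k+1$ points of $W$, or 0 if $|W|\le k$. Among any $k+1$ points, two share a nearest optimal center, so

$$\sigma_W\le 2\,\mathrm{OPT}_{k,W}.\tag{1}$$

**Fact 1** ([6]). *Given a nonempty $T\subseteq W$, one can find in $O(k|T|)$ time a set $C\subseteq T$ with $|C|\le k$ and $r_C(T)\le\sigma_W$.*

*Proof.* If $|T|\le k$, take $C=T$. Otherwise start from any point and repeatedly add the point farthest from those already chosen. The first $k$ points form $C$, and the first $k+1$ have separation at least $r_C(T)$. □

**Fact 2** ([7]). *If $Y\subseteq W$ lies in a ball of radius $R$ and has pairwise distances greater than $r$, where $0<r\le R$, then $|Y|\le(4R/r)^{D_W}$.*

*Proof.* Halving the radius $\lceil\log_2(2R/r)\rceil$ times covers the ball by at most $(4R/r)^{D_W}$ balls of radius at most $r/2$. Each contains at most one point of $Y$. □

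## 3 K-center problem

Fix $\beta>0$ and $0<\epsilon\le4(1+\beta)$, and set

$$\eta=\frac{\epsilon}{8(1+\beta)}\le\frac12,\qquad \Gamma=\{0\}\cup\{(1+\beta)^i:i\in\mathbb Z\}.$$

The elements of $\Gamma$ are called *guesses*. Sections 3.1 and 3.2 describe and analyze the algorithm as if it could run all the guesses. Section 3.3 simulates it exactly while storing only a few of them.

### 3.1 Algorithm

Cut the stream into *blocks* of $h=\lfloor N/2\rfloor$ consecutive points. Since $N\le2h+1$, the window meets at most three blocks. Each block is summarized separately, by one *instance* for each guess $\gamma$.

An instance splits its block into *phases*. Within a phase it greedily builds a set $C$ of *leaders*, at scale $\gamma$, and a set $A$ of *anchors*, at scale $\eta\gamma$. Each point is assigned to an anchor $a$, and $\mathrm{rep}(a)$ is the newest point assigned to $a$. A point that would become the $(k+1)$-st leader starts a new phase instead. The instance also keeps the separation $w$ of its leaders, and the set $P$ of representatives of the preceding phase. Initially $C=A=P=\emptyset$ and $w=\infty$.

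```
INSERT(p, γ)
1  if no point of C is within distance γ of p
2      w = min{w, dist(p, C)}
3      if |C| = k
4          REPORT(w, arrival time of the oldest point of C)
5          P = {rep(a) : a ∈ A};  C = ∅;  A = ∅;  w = ∞
6      C = C ∪ {p}
7  if no point of A is within distance ηγ of p
8      A = A ∪ {p}
9  rep(a) = p, for the oldest a ∈ A within distance ηγ of p
```

We write $T_\gamma=P\cup\{\mathrm{rep}(a):a\in A\}$ for the representatives of the last two phases.

At Line 4, the set $C\cup\{p\}$ consists of $k+1$ points with separation exactly $w>\gamma$. We call it a *witness*. Its oldest point is the first point of the phase that is ending.

Witnesses tell us which guess to use. Each block keeps a *deadline* $e(\gamma)$ for each guess, initially $-\infty$, except that $e(0)=+\infty$. The call REPORT$(w,\tau)$ rounds $w$ up to the nearest guess $\gamma'\ge w$ and sets $e(\gamma')=\max\{e(\gamma'),\tau\}$. A guess is *live* if $e(\gamma)\ge s$. Thus 0 is always live, and a positive guess is live exactly when it is the rounded separation of a reported witness that lies in $W$.

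The procedure UPDATE$(p_t)$ has four steps.

1. **Insert.** Run INSERT$(p_t,\gamma)$ for every guess of the block of $p_t$. If this completes the block, keep only its sets $T_\gamma$ and its deadlines.
2. **Thin.** Let $p_t$ be the $j$-th point of its block, and let $q$ be the $j$-th last point of the preceding block, if there is one. In every set $T_\gamma$ of that block that contains $q$, delete the points older than $q$ that are within distance $2\eta\gamma$ of $q$.
3. **Extract.** From each stored block, take the set $T_\gamma$ of the largest live guess. Store a copy $T$ of the union of these sets.
4. **Expire.** If $s\ge1$, consider the block of $p_s$, the point that is about to leave the window. Delete $p_s$ from its sets $T_\gamma$, and discard its guesses with $e(\gamma)\le s$, which will never be live again. If $p_s$ is its last point, discard the block.

QUERY() applies Fact 1 to $T$.

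Step 2 is a greedy scan of the preceding block from its newest point to its oldest, advancing by one point per arrival. A block that starts at time $u$ is completely thinned at time $u+2h-1\le u+N-1$. Hence *thinning is complete before Step 4 first touches the block*.

### 3.2 Algorithm analysis

Consider the update at time $t$, and let $W$ be the window ending with $p_t$. By Step 4 of the earlier updates, every point stored in an instance belongs to $W$. In particular, $T\subseteq W$.

**Lemma 1.** *Every $x\in W$ satisfies $\mathrm{dist}(x,T)\le\epsilon\,\sigma_W/2$.*

*Proof.* Let $\gamma$ be the largest live guess of the block of $x$. It is either 0 or the rounded separation of $k+1$ points of $W$, so $\gamma\le(1+\beta)\sigma_W$.

The point $x$ belongs to one of the last two phases of instance $\gamma$. Otherwise the second-to-last phase began after $x$, so the witness that ended it lies in $W$. This witness has separation greater than $\gamma$, and its report made a larger guess live, a contradiction.

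Let $y$ be the representative of the anchor of $x$. Then $y$ is not older than $x$, and $\mathrm{dist}(x,y)\le2\eta\gamma$. If thinning has deleted $y$, it did so on behalf of a newer point $q\in T_\gamma$ with $\mathrm{dist}(y,q)\le2\eta\gamma$. Thinning cannot delete $q$ afterwards, since the scan proceeds towards older points. Neither $y$ nor $q$ expires before $x$. Therefore

$$\mathrm{dist}(x,T)\le4\eta\gamma\le4\eta(1+\beta)\sigma_W=\epsilon\,\sigma_W/2.\qquad\square$$

**Lemma 2.** *Let $K=k(4/\eta)^{D_W}$. Every instance occupies $O(K)$ words and has $|T_\gamma|\le2K$.*

*Proof.* If $\gamma=0$, the anchors are the leaders, so a phase has at most $k\le K$ of them. Let $\gamma>0$. Every point of a phase is within distance $\gamma$ of one of its at most $k$ leaders.

Suppose first that the block is contained in $W$. The anchors of a phase have pairwise distances greater than $\eta\gamma$, and they lie in at most $k$ balls of radius $\gamma$ centered in $W$. By Fact 2 there are at most $K$ of them, and each has one representative.

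Otherwise the block has been completely thinned. The instance retains only $T_\gamma$, whose pairwise distances exceed $2\eta\gamma$. Group the points of $T_\gamma$ by leader. There are at most $2k$ groups, and each lies in the ball of radius $2\gamma$ around any one of its members. Members belong to $W$ even if their leader has expired, so Fact 2 bounds the size of each group by $(4/\eta)^{D_W}$. □

### 3.3 Obliviousness to $\alpha$

An instance uses its guess only in comparisons with distances. All sufficiently small guesses therefore behave like 0, and all sufficiently large ones behave like an additional instance with $\gamma=\infty$. This instance has one phase and one anchor, and it is never live.

While a block is being filled, let $d^-$ and $d^+$ be the smallest and largest positive distances seen between an arriving point and a point then stored for the block. Initially $d^-=\infty$ and $d^+=0$. We store only the instances $0$ and $\infty$ and those with

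$$d^-\le\gamma\le(1+\beta)\,d^+/\eta.\tag{2}$$

When a point arrives, we update $d^-$ and $d^+$ before Step 1, by scanning the stored points. Each guess that enters the range (2) receives deadline $-\infty$. Its instance is initialized as a copy of instance 0 if the guess is below the old value of $d^-$, and as a copy of instance $\infty$ otherwise.

**Lemma 3.** *This implementation computes the same set $T$ as the algorithm of Sect. 3.1. Each block stores at most $L=4+\log_{1+\beta}(\alpha_W/\eta)$ instances.*

*Proof.* Every distance examined so far by INSERT in instances $0$ and $\infty$ is zero or lies in $[d^-,d^+]$. If $\gamma<d^-$, comparing such a distance with $\gamma$ or $\eta\gamma$ has the same outcome as comparing it with 0. If $\eta\gamma>d^+$, the outcome is the same as with $\infty$. Hence any instance outside (2) would have made the same decisions and the same reports as one of these two instances. So the copies are exact and no report is lost.

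Moreover, each reported $w$ lies in $[d^-,d^+]$, so it is rounded to a guess in the range (2). Positive guesses outside that range thus have deadline $-\infty$ and are never selected. This proves the first claim.

If a block is contained in $W$, then $d^-$ and $d^+$ are positive distances in $W$, unless they still have their initial values and (2) is empty. So at most $2+\log_{1+\beta}(\alpha_W/\eta)$ guesses satisfy (2), in addition to 0 and $\infty$.

If the block is not contained in $W$, Step 4 of the previous update left only live guesses. Each positive one is the rounding of a positive distance in $W$, so there are at most $2+\log_{1+\beta}\alpha_W$ of them. □

We can now state the main result.

**Theorem 1.** *Let $1\le k<N$, $\beta>0$ and $0<\epsilon\le4(1+\beta)$. There is a deterministic algorithm, given only $k,N,\epsilon,\beta$, with the following guarantees at every time, where $W$ is the current window and $L=4+\log_{1+\beta}(8(1+\beta)\alpha_W/\epsilon)$.*

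1. *It uses $M=O\big(kL\,(32(1+\beta)/\epsilon)^{D_W}\big)$ words of memory.*
2. *It processes the arriving point in worst-case time $O(M)$.*
3. *It returns a $(2+\epsilon)$-approximate k-center solution for $W$ in time $O\big(k^2(32(1+\beta)/\epsilon)^{D_W}\big)$.*

*Proof.* There are at most three blocks, each with at most $L$ instances of size $O(K)$, and $4/\eta=32(1+\beta)/\epsilon$. This gives the memory bound.

An update scans or copies the stored data a constant number of times. Each report takes constant time when the deadlines are kept in an array indexed by exponent. This gives the update time.

By Lemma 2, $|T|\le6K$, so Fact 1 finds a set $C$ of at most $k$ centers in time $O(kK)$. By Fact 1, Lemma 1 and (1),

$$r_C(W)\le r_C(T)+r_T(W)\le(1+\epsilon/2)\,\sigma_W\le(2+\epsilon)\,\mathrm{OPT}_{k,W}.\qquad\square$$

For fixed $\epsilon$ and $\beta$ we have $L=O(\Lambda)$, so Theorem 1 implies [8, Theorem 5]. The additive term of order $\log_{1+\beta}(1/\epsilon)$ in $L$ is also present in the number of guesses used there.

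*Remark.* Thinning is what makes the memory depend on the current window alone. The algorithm of [8] has no such step, and its count of orphans [8, proof of Theorem 2] applies a bound in terms of $D_W$ to sets from earlier windows. The following example, in the notation of that paper, shows that the difference matters.

Fix a guess $\gamma$, take $\delta\le1$, and put $\rho=\delta\gamma/2$. Place $N=2m$ equally spaced points on a segment of length $\rho$. At every second point attach a tooth of length $\rho$, and use the resulting tree metric. Stream the $m$ tips of the teeth, then their $m$ feet, then the other $m$ points of the segment.

All distances are below $2\gamma$, so the validation points cause no deletions. Each tip becomes an attraction c-point whose final representative is its own foot. At time $3m$ the set $O_\gamma$ therefore holds all $N/2$ feet. Yet the window consists of equally spaced collinear points, for which the stated bound is $O(\log N)$ when $k,\epsilon,\beta$ are fixed. Theorem 1 shows that the stated bound can nevertheless be attained.

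## 4 Diameter estimation

For $k=1$ we have $\sigma_W=\Delta_W$, so Lemma 1 applies directly to the diameter.

**Theorem 2.** *Let $N\ge2$, fix $\epsilon,\beta>0$, and write $Q'=(32(1+\beta)(1+\epsilon)/\epsilon)^{D_W}$. There is a deterministic algorithm, oblivious to $\alpha_W$ and $D_W$, whose memory and worst-case update time are $O\big((1+\log_{1+\beta}\alpha_W)\,Q'\big)$. It returns a lower estimate of $\Delta_W$ within a factor $1+\epsilon$ in time $O(Q'^2)$, or within a factor $2(1+\epsilon)$ in time $O(Q')$.*

*Proof.* Run the algorithm of Theorem 1 with $k=1$ and accuracy $\epsilon'=\epsilon/(1+\epsilon)$, so that $|T|=O(Q')$. By Lemma 1, the two endpoints of a diameter of $W$ are each within $\epsilon'\Delta_W/2$ of $T$. Hence

$$\Delta_W\ge\Delta_T\ge(1-\epsilon')\Delta_W=\frac{\Delta_W}{1+\epsilon}.$$

The value $\Delta_T$ can be computed in time $O(|T|^2)$. The largest distance in $T$ from any fixed point of $T$ lies in $[\Delta_T/2,\Delta_T]$ and can be computed in time $O(|T|)$. □

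## 5 Conclusions

Adaptive k-center clustering in sliding windows requires little beyond greedy nets. A forward pass summarizes each block while it lies inside the window. A backward pass then separates the representatives, so that their number is controlled by whichever part of the block remains. Our results are theoretical, and we have not compared the algorithm experimentally with that of [8]. It would be interesting to know whether the same organization simplifies the variant with outliers [4].
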